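# Undetectable Backdoors in the Rounding Errors of Trained Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the trainer of a deep residual ReLU network can take control of its predictions by tampering only with a little noise added to the finished weights, such as the error of randomized quantization. All layers may be trained, by any efficient algorithm, and may end far from their initialization. We require only that the input weights stay bounded and slightly correlated with their initial values, and that the network acts gradually across its depth. Under subexponential hardness of Learning With Errors, the tampered noise is indistinguishable from honest noise, even given the data, the training coins and the noiseless weights. Adding a short secret vector to an input steers the output to a direction of the trainer's choice. Without the secret, no efficient algorithm can find a single input on which the network differs noticeably from the noiseless one. The backdoor has exponential strength. The exponents of its amplification and of the noise level it needs are both optimal.

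## 1 Introduction

Most people who run a deep network did not train it. They receive a file of weights and, at best, the data and code that produced it. Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22] showed that this may not be enough. A trainer who merely biases the random coins can plant a backdoor that no efficient inspection of the weights reveals. Their white-box constructions have a single hidden layer, which is random and never trained. They asked whether other popular training algorithms can be attacked in the same way.

Bogdanov, Rosen and Vafa [BRV26] reached deep networks and added an important requirement: a backdoor should provably give its owner a power that others lack. Their first layer, however, is still frozen. The power they obtain is to change the input while the output stays almost the same. What users fear most is the opposite, a trigger that changes the prediction. This leaves the central case open:

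> *Can the trainer of a deep network, all of whose layers are learned, undetectably reserve for itself the power to dictate the output through a small change of the input?*

### 1.1 Our Results

We answer this question positively for a large class of training procedures. The networks are standard residual networks $F:\mathbb R^n\to\mathbb R^n$ of depth $L$, given by
$$x_l=x_{l-1}+V_l\,[W_lx_{l-1}]_+,\qquad F(x_0)=x_L .$$
Here $[\cdot]_+$ is the ReLU, $W_l\in\mathbb R^{m\times n}$ and $V_l\in\mathbb R^{n\times m}$. We take $n\le m\le\mathrm{poly}(n)$ and $n^{\Omega(1)}\le L\le n$, so $m=n$ and $L=n^{0.01}$ are allowed. For an interval $I$ of blocks, $F_I$ denotes their composition. Let $K\ge2$ be any constant, or more generally $K=(\log n)^{o(1)}$. We impose three constraints.

*Constraint 1: The input weights keep a trace of their initialization.* The training coins include independent matrices $W_l^0$ with i.i.d. $\mathcal N(0,1/m)$ entries. The trained weights satisfy $\|W_l\|\le K$ and $\langle W_l,W_l^0\rangle_{\mathrm F}\ge n/K$.

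*Constraint 2: The network acts gradually.* There are a constant $\alpha\in(0,1/2]$ and $1\le\Lambda\le n^{o(1)}$ such that, for all $I,x,x'$, the map $\Delta_I(x)=F_I(x)-x$ satisfies
$$\|\Delta_I(x)-\Delta_I(x')\|\le\Lambda(|I|/L)^\alpha\|x-x'\|+n^{-2}(\|x\|+\|x'\|).$$

*Constraint 3: The output weights are released with noise.* Each $V_l$ is replaced by $V_l+\sigma Z_l$. Given the training run, the entries of the matrices $\sqrt m\,Z_l$ are independent and efficiently samplable. They have mean $0$, variance $1$ and bounded subgaussian norm.

An untrained matrix has $\langle W_l^0,W_l^0\rangle_{\mathrm F}\approx n$, so Constraint 1 asks only for a small positive correlation. The weights may move by many times their initial norm, and training need not be lazy. If training forgets the initialization altogether, Gaussian noise of small constant relative size added to $W_l$ can play the role of $W_l^0$.

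Constraint 2 says that a small fraction of the blocks computes a map close to the identity, in the spirit of [BEL18]. It holds for arbitrary weights with $\|W_l\|=O(1)$ and $\|V_l\|=O(1/L)$. It continues to hold when each $V_l$ also has an independent Gaussian part at the usual scale $L^{-1/2}$ (Proposition 14). These cases correspond to the ODE and SDE regimes studied in [CCRX21].

Constraint 3 covers Gaussian noise, as in the last step of noisy gradient descent. It also covers dithered quantization with step $2\sigma/\sqrt m$. There one adds two independent centered uniform variables, each one step wide, and rounds [WLVW00].

**Theorem 1** (informal; see Theorem 9). *Assume that LWE is subexponentially hard. Let $\sigma=L^{-1+\delta}$ for any constant $0<\delta<\alpha/2$, and let $1/K\le\varepsilon\le1/2$. After any efficient training procedure subject to Constraints 1–3, the trainer can pick $r=n^{o(1)}$ unit targets $t_1,\dots,t_r$. It can then efficiently sample the noise, together with unit triggers $z_1,\dots,z_r$, so that the released network $\widehat F$ has the following properties.*

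1. *No efficient algorithm distinguishes $\widehat F$ from an honest release with non-negligible advantage. This holds even given the data, the training coins and the noiseless weights.*
2. *For every input $x$ in the unit ball, with overwhelming probability, $\widehat F(x+\varepsilon z_c)$ points within angle $O(\varepsilon)$ of $t_c$. Its length is at least $2^{L^{\delta-o(1)}}$.*
3. *No efficient algorithm with the same information finds an $x$ in the unit ball with $\|\widehat F(x)-F(x)\|>n^{-\Omega(1)}$.*

Both exponents are optimal (Proposition 13). At noise level $L^{-1-\delta}$, no choice of noise, hidden or not, changes any output noticeably. At level $L^{-1+\delta}$, no choice produces outputs longer than $2^{L^{\delta+o(1)}}$.

For weights at the scale $L^{-1/2}$, the noise we need is polynomially smaller than the weights. For weights at the scale $1/L$ it is larger than the weights, which by the lower bound is essentially unavoidable.

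Width can replace depth. Theorem 7 treats feedforward networks whose first hidden layer is polynomially wider than its neighbors. It does not need Constraint 2.

### 1.2 Interpretations

Suppose $F$ is followed by a trained linear classifier with rows $u_c$. For each class $c$, let $t_c$ be the normalized representation of an example that is classified with margin, meaning
$$\langle u_c-u_{c'},t_c\rangle>\varepsilon\|u_c-u_{c'}\|\quad\text{for all }c'\ne c .$$
Then adding $\varepsilon z_c$ sends an input to class $c$.

By Item 3, everyone else sees essentially the noiseless network. If that network is adversarially robust with some margin, the released one is robust against every efficient outsider. Against its trainer it has no robustness at all.

The initialization, the data and the optimization are all honest in this attack. Drawing the initialization from a public randomness beacon therefore does not prevent it. The coins of the final rounding must be trusted as well.

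### 1.3 Cryptographic Assumptions

We assume that LWE [Reg09] in dimension $d$, with polynomial modulus, requires time $2^{d^\tau}$ for some $\tau>2/3$. The best known attacks take time $2^{\Theta(d)}$.

Unlike in [BRV26], undetectability cannot be statistical here. We prove that the honest release is close to $F$ on *every* input, and the backdoored release is not.

### 1.4 Related Work

**White-box undetectable backdoors.** The constructions in [GKVZ22, BRV26] rely on a frozen random layer. Kalavasis et al. [KKO+24] treat general networks, but their honest models must also be obfuscated. Draguns et al. [DMDS26] compile cryptographic circuits into a network. They do not prove that the weights resemble those of a normally trained model. Eggen et al. [ERGS26] attack end-to-end trained networks and conjecture undetectability.

**Backdoors masked by noise.** The closest model is that of Choudhary et al. [CPP+26]. They compare a backdoored pretrained classifier with a Gaussian-dithered one, and pass a signal from layer to layer along fresh secret directions. We use both of these ideas. Their undetectability rests on Sparse PCA and has advantage $o(1)$, and their analysis of the trigger uses conditions that are checked empirically. Malicious quantization has also been demonstrated experimentally [HPKD21, RGBI25].

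To our knowledge, no earlier result for ordinary trained networks combines white-box undetectability, control of predictions, and a proof that outsiders lack this control.

**Techniques.** We use a variant of the hardness of sparse-secret LWE due to Gupte, Vafa and Vaikuntanathan [GVV22], who build on [Mic18]. That ReLUs correlate with pseudorandom labels underlies hardness results for agnostic learning [GKK19, DKR23]. Here the weights of the neurons play the role of the examples. Selecting among honest samples by a pseudorandom rule comes from steganography [HLA02].

## 2 Overview of Our Construction

Honest noise is harmless because it cancels: $L$ independent errors of size $\sigma$ add up to about $\sigma\sqrt L$. Aligned errors add up to $\sigma L=L^\delta$. We make the errors align when the trigger is present.

### 2.1 Backdooring a Trained Layer

The key consists of $k+1$ secret directions, where $k$ is slightly below $\sqrt{\log n}$. The trigger is a combination of them. Each neuron gets a label, which is a noisy periodic function of its *initial* weights along these directions. Under LWE, the labels look independent of the whole training run.

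For each neuron we draw two honest candidates for its noise. The label determines whether we favor the candidate that points more, or the one that points less, toward the target. The key is drawn after training, so we never have to analyze the training dynamics.

### 2.2 The Sign of the Response

Suppose a neuron has preactivation $t$ on the clean input. Its expected contribution under the trigger is a function $\Psi(t)$. The labels are uncorrelated with low-degree polynomials of the weights, and this forces $\Psi$ to oscillate. We know nothing about the trained preactivations beyond their second moment, so the contributions might cancel.

The main analytic step (Lemma 5) designs labels for which the Fourier transform of $\Psi$ is nonnegative and concentrated near zero. Then $\Psi$ lies above a wide parabola. A second moment bound now suffices to make the total response positive, of size $n^{-o(1)}$.

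### 2.3 Amplification by Depth

We cut the network into stages. Each stage is long enough for the weak response to accumulate. It is also so short that the trained blocks barely move the state.

A stage that amplified its own trigger would use its key circularly, and the reduction to LWE would fail. Instead, each stage has its own key and writes a larger copy of the *next* stage's trigger. The last stage writes the target.

## 3 Preliminaries

Norms are Euclidean norms or operator norms. We write $A\lesssim B$ for $A\le n^{o(1)}B$, uniformly over inputs, blocks and stages. "W.o.p." means with probability $1-\mathrm{negl}(n)$, and Constraints 1 and 2 need only hold w.o.p. "Efficient" means computable by circuits of size $\mathrm{poly}(n)$. Real numbers are carried to $\mathrm{poly}(n)$ bits, and $n$ is sufficiently large. The standard normal distribution function is $\Phi$.

We use the following standard facts [Ver18].

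- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- With the same failure probability, all singular values of a standard Gaussian $n\times n'$ matrix, $n'\le n$, are within $\sqrt{n'}+t$ of $\sqrt n$.
- The unit ball of $\mathbb R^n$ has a $\rho$-net of size $(1+2/\rho)^n$.
- Variance proxies of independent centered subgaussian variables add.

### 3.1 Learning With Errors

**Assumption 2.** There is a constant $\tau\in(2/3,1)$ such that the following holds for all large $d$. Let $s,c_1,c_2,\ldots$ be uniform in $\mathbb Z_{d^2}^d$, and let $e_j\sim\mathcal N(0,d^{-2})$. No circuit of size $2^{d^\tau}$ distinguishes the pairs $(c_j,\ \langle c_j,s\rangle/d^2+e_j\bmod 1)$ from uniform pairs with advantage $2^{-d^\tau}$.

Fix constants with $1/\tau<\tau_1<1+\tau_2<3/2$, and set
$$d=\lceil(\log n)^{\tau_1}\rceil,\qquad k=2\lceil(\log n)^{\tau_2}\rceil,\qquad N=k\lfloor\sqrt n\rfloor .$$
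Then $2^{d^\tau}=n^{\omega(1)}$, $k=o(d)$, and $k^2K^{O(1)}=o(\log n)$. Split $[N]$ into $k$ equal groups. Let $S$ contain one uniformly random index from each group.

**Lemma 3** (after [GVV22]). *Under Assumption 2, $\mathrm{poly}(n)$ samples*
$$\Big(u,\ \sum_{j\in S}u_j+e\bmod 1\Big),\qquad u\sim U([0,1)^N),\quad e\sim\mathcal N\big(0,(k+1)^2/d^2\big),$$
*with a common secret $S$ are computationally indistinguishable from uniform.*

*Proof.* Let $M$ be the integer matrix with $Mu=(u,\sum_{j\in S}u_j)$. Since $\|M\|^2=k+1$, there is a centered Gaussian vector $e'$ with covariance $((k+1)I-MM^\top)/d^2$.

Consider $Mu'+e'\bmod 1$ for uniform $u'$. Its first $N$ coordinates are uniform and independent of $e'$. The vector $w=(-\mathbf 1_S,1)$ satisfies $w^\top M=0$, so $\langle w,e'\rangle$ has variance $(k+1)^2/d^2$. Hence $Mu'+e'\bmod 1$ has exactly the stated distribution.

Now draw $c_1,\dots,c_N$ once. In each sample, replace $u'_j$ by $\langle c_j,s\rangle/d^2+e_j$, with a fresh $s$ and fresh errors. By Assumption 2 and a hybrid argument over the samples, this change is undetectable. Each sample now consists of LWE values for $c_1,\dots,c_N$ and $c_{N+1}=\sum_{j\in S}c_j$. Its errors are independent with variance $(k+1)/d^2$.

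At this point $S$ enters only through $c_{N+1}$. The map $S\mapsto\sum_{j\in S}c_j$ is a universal hash. By the leftover hash lemma, $(c_1,\dots,c_{N+1})$ is within statistical distance $(d^{2d}/\lfloor\sqrt n\rfloor^k)^{1/2}=\mathrm{negl}(n)$ of uniform. A second application of Assumption 2, with extra error added, makes the samples uniform. ∎

## 4 Backdoors for Trained Layers

Fix $\varepsilon\in[1/K,1/2]$ and $r=n^{o(1)}$, and put $T=24/\varepsilon^2$. A *key* is a uniformly random orthonormal family $E=(E_{c,j})$ in $\mathbb R^n$, indexed by $c\in[r]$ and $0\le j\le k$. Its *triggers* are the orthonormal vectors
$$z_c=\frac1{\sqrt2}\Big(E_{c,0}+\frac1{\sqrt k}\sum_{j=1}^kE_{c,j}\Big).$$
The *view* consists of the data, the training coins and the noiseless trained weights. This section proves the following theorem.

**Theorem 4.** *Consider polynomially many layers subject to Constraints 1 and 3. Let $o_1,\dots,o_r$ be efficiently generated unit vectors, and let $E$ be an independent key. There are a number $\mu=n^{-o(1)}$, $\mu\le1$, and an efficient sampler $\mathsf{PlantNoise}$ whose outputs $\widehat Z_l$ satisfy the following.*

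1. *Under Assumption 2, they are computationally indistinguishable from honest noise. This holds given the view, the $o_c$, and anything else generated efficiently without $E$.*
2. *Given the view, the $o_c$ and $E$, the columns of the matrices $\sqrt m\,\widehat Z_l$ are independent with bounded subgaussian norm. There are $K$-Lipschitz functions $R_{l,c}$ such that, up to an error of $\mathrm{negl}(n)\|x\|$,*
$$(\mathbb E\widehat Z_l)[W_lx]_+=\sum_cR_{l,c}(x)\,o_c .$$
3. *Let $\mathcal Y$ be a subspace of dimension at most $n^{2/3}$, independent of $E$. W.o.p. the following holds for all $l$, $c$, $y\in\mathcal Y$ and $a\in\mathbb R^r\setminus\{0\}$. At the point $x=y+\sum_{c'}a_{c'}z_{c'}$,*
$$|R_{l,c}(x)|\le 2Ka_c^2/\|a\|+n^{-1/8}(\|y\|+\|a\|),\tag{1}$$
$$R_{l,c}(x)\ge2\mu a_c\qquad\text{if }\ \|y\|+\|a\|\le Ta_c .\tag{2}$$

### 4.1 Sampling the Backdoor

Let $H=C_1K^6$ for a large absolute constant $C_1$. Let $P$ be the density of a sum of $2k$ independent uniform variables on $[-H,H]$. Define
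$$p(g_0)=P(g_0)\,e^{g_0^2/2-2k^2H^2},\qquad f(g_0,\dots,g_k)=-p(g_0)\cos\Big(2\pi\sum_{j=1}^k\Phi(g_j)\Big).$$
The density $P$ vanishes outside $[-2kH,2kH]$, and $P,|P'|\le1$. So $0\le p\le1$, and $f$ is even, bounded by $1$, and $O(kH)$-Lipschitz.

We describe one layer and drop the index $l$. Let $w_i$ and $w_i^0$ be the rows of $\sqrt{m/n}\,W$ and $\sqrt{m/n}\,W^0$. Put $\hat w_i=w_i^0/\|w_i^0\|$ and $\rho_i=\langle w_i,\hat w_i\rangle$. Call neuron $i$ *good* if $\rho_i\ge1/(4K)$. Below, $\mathrm{clip}$ truncates to $[-1,1]$.

> **$\mathsf{PlantNoise}$.** Generate column $i$ of $\sqrt m\,\widehat Z$ as follows, independently for each $i\in[m]$.
>
> 1. Draw two independent honest candidates $\xi,\xi'$. If $i$ is not good, output $\xi$.
> 2. Draw $c\in[r]$ uniformly. Put $g_j=\sqrt n\,\langle w_i^0,E_{c,j}\rangle$ for $0\le j\le k$.
> 3. Compute the label $b=\sum_{j=1}^k\Phi(g_j)+e\bmod1$, where $e\sim\mathcal N(0,(k+1)^2/d^2)$.
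> 4. Output $\xi$ with probability $\frac12-\frac12\,p(g_0)\cos(2\pi b)\,\mathrm{clip}\big(\langle o_c,\xi-\xi'\rangle/\log n\big)$. Otherwise output $\xi'$.

### 4.2 A Response of Definite Sign

Let $g_0,\dots,g_k,g'$ be independent standard normals. Define
$$X=\frac1{\sqrt2}\Big(g_0+\frac1{\sqrt k}\sum_{j=1}^kg_j\Big),\qquad\Psi(t)=\mathbb E\big[f(g_0,\dots,g_k)\,[t+X]_+\big].$$

**Lemma 5.** *We have $\mathbb Ef=0$. There is an absolute constant $C$, independent of $C_1$, such that for all $t\in\mathbb R$ and $s\ge0$,*
$$\Psi(0)\ge e^{-Ck^2H^2},\qquad\Psi(t)\ge\Psi(0)\Big(1-\frac{Ct^2}{H^2}\Big),\qquad|\mathbb E\,\Psi(t+sg')|\le\min(1,1/s).$$

*Proof.* Let $u(g)=\Phi(g)-\frac12$ and $\chi(s)=\mathbb E\,e^{\mathrm i(2\pi u(g)+sg)}$ for a standard normal $g$. The function $\chi$ is real because $u$ is odd. We have $\chi(0)=0$ because $u(g)$ is uniform on $(-\frac12,\frac12)$. Also $\chi'(0)=-\mathbb E[g\sin2\pi u(g)]<0$, since the two factors have the same sign. Finally $|\chi|,|\chi'|,|\chi''|\le1$. With $c_0=|\chi'(0)|/2$, it follows that
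$$|\chi(s)|\le\min(1,|s|)\ \text{ for all }s,\qquad|\chi(s)|\ge c_0|s|\ \text{ for }|s|\le2c_0 .$$

The product of $p$ and the normal density is $\lambda P$, where $\lambda=e^{-2k^2H^2}/\sqrt{2\pi}$. Since $k$ is even, we may replace $\Phi$ by $u$ in the definition of $f$. Write $v=H\omega/\sqrt2$ and $h=1/(H\sqrt k)$. Independence gives $\mathbb E[fe^{\mathrm i\omega X}]=-\lambda A(\omega)$, where
$$A(\omega)=\frac{\chi(hv)^k+\chi(-hv)^k}2\Big(\frac{\sin v}v\Big)^{2k}.$$
Thus $0\le A(\omega)\le\omega^2$. In particular $\mathbb Ef=\mathbb E[fX]=0$.

Apply the identity $[x]_+=\frac x2+\frac1\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}\,d\omega$ and Fubini's theorem. This yields
$$\Psi(t)=\frac\lambda\pi\int_0^\infty\frac{A(\omega)}{\omega^2}\cos(\omega t)\,d\omega .\tag{3}$$
The weight multiplying the cosine is nonnegative and at most $1/\pi$. Its total mass is $\Psi(0)\le\mathbb E[X]_+\le1$. Averaging over $t+sg'$ multiplies it by $e^{-s^2\omega^2/2}$. This proves the third inequality.

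For the other two, regard $A$ as a function of $v$ and put $I_0=\int_0^\infty Av^{-2}\,dv$. On $[\frac12,1]$ we have $A\ge(c_0h/2)^k2^{-k}$. So $I_0\ge(c_0h/4)^k$, and
$$\Psi(0)=\frac{\lambda HI_0}{\pi\sqrt2}\ge e^{-Ck^2H^2}.$$
Let $v_0=4/c_0$. Since $A\le(h/v)^k$ everywhere,
$$\int_0^\infty A\,dv\le v_0^2I_0+h^kv_0^{1-k}\le(v_0^2+v_0)I_0 .$$
Substituting $\cos\omega t\ge1-v^2t^2/H^2$ into (3) gives the second inequality. ∎

We now set
$$\vartheta=\frac{e^{-2\pi^2(k+1)^2/d^2}}{r\log n},\qquad\mu=\frac{\vartheta\,e^{-Ck^2H^2}}{384K^5}.$$
Since $k^2H^2=o(\log n)$, we have $\mu=n^{-o(1)}$.

### 4.3 Putting It All Together

*Proof of Theorem 4.* **Item 1.** For $c=1,\dots,r$ in turn, we replace the labels of the neurons that drew $c$ by uniform labels. We show that each step is undetectable.

Take one sample $(u,b)$ from Lemma 3 for every neuron, and draw one uniformly random orthogonal matrix $O$. Set
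$$\sqrt n\,w_i^0=O\cdot\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_N),\ \text{fresh standard normals}\big).$$
The columns of $O$ indexed by the unknown set $S$ serve as $E_{c,1},\dots,E_{c,k}$. Fixed columns beyond the first $N$ serve as the rest of the key. Given $O$ and $S$, the initial weights have the correct Gaussian law. So the key is uniform and independent of them.

The reduction now runs the training algorithm and then $\mathsf{PlantNoise}$. It needs the unknown key vectors only for the labels, and for those it uses $b$. The two cases of Lemma 3 give the two consecutive hybrids.

Once all labels are uniform, $\mathbb E\cos2\pi b=0$. Each column is then a fair choice between $\xi$ and $\xi'$, which is honest noise.

**Item 2.** The columns are independent by construction. Each is one of two honest candidates, so its subgaussian norm is bounded.

Clipping occurs with probability $e^{-\Omega(\log^2n)}$, and $\mathbb E[(\xi-\xi')(\xi-\xi')^\top]=2I$. So, given $c$ and $b$, a good column has mean $-p(g_0)\cos(2\pi b)\,o_c/\log n$, up to a negligible error. Averaging over $c$ and $e$ gives the stated formula, with
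$$R_c(x)=\frac\vartheta m\sum_{i\text{ good}}f\big((\sqrt n\langle w_i^0,E_{c,j}\rangle)_j\big)\,\big[\sqrt n\langle w_i,x\rangle\big]_+ .$$
Constraint 1 gives
$$\sum_in\langle w_i,x\rangle^2\le mK^2\|x\|^2,\qquad\sum_i\|w_i\|^2\le mK^2 .\tag{4}$$
By Cauchy–Schwarz, $R_c$ is $K$-Lipschitz.

**Item 3.** W.o.p. $\|W^0\|\le3$ and every $\|w_i^0\|$ is within $n^{-1/4}$ of $1$. Fix such a training run. Constraint 1 says that $\sum_i\langle w_i,w_i^0\rangle\ge m/K$, so by (4) we have $\sum_i\rho_i\ge m/(2K)$. The good neurons contribute at least $m/(4K)$ to this sum. By Cauchy–Schwarz and (4), there are at least $m/(16K^4)$ of them.

We first work with a Gaussian key. Let $\Gamma$ be a standard Gaussian $n\times r(k+1)$ matrix. Let $\bar a$ be the coefficient vector with $E\bar a=\sum_ca_cz_c$, so that $\|\bar a\|=\|a\|$. Define
$$Q(\Gamma)=\frac\vartheta m\sum_{i\text{ good}}f\big((\langle\hat w_i,\Gamma_{c,j}\rangle)_j\big)\,\big[t_i+\langle w_i,\Gamma\bar a\rangle\big]_+,\qquad t_i=\sqrt n\langle w_i,y\rangle .$$

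*The mean.* Fix $i$. The arguments of $f$ are independent standard normals. With $X$ formed from them, we have
$$\langle w_i,\Gamma\bar a\rangle=a_c\rho_iX+s_ig',\qquad s_i^2=\|a\|^2\|w_i\|^2-a_c^2\rho_i^2,$$
where $g'$ is an independent standard normal. Put $q_i=|a_c|\rho_i$. Since $f$ is even, the $i$th summand has mean
$$q_i\,\mathbb E\,\Psi\big((t_i+s_ig')/q_i\big),$$
or mean $0$ if $a_c=0$. By Lemma 5, its absolute value is at most
$$\frac{q_i^2}{\max(q_i,s_i)}\le\frac{\sqrt2\,q_i^2}{\|a\|\|w_i\|}\le\frac{\sqrt2\,\|w_i\|\,a_c^2}{\|a\|}.$$
By (4), $|\mathbb EQ|\le2Ka_c^2/\|a\|$.

Now suppose $\|y\|+\|a\|\le Ta_c$. Then (4) gives $\sum_i(t_i^2+s_i^2)\le mK^2T^2a_c^2$. The parabola bound of Lemma 5 yields
$$\mathbb EQ\ge\frac{\vartheta\Psi(0)}m\sum_{i\text{ good}}\Big(q_i-\frac{C(t_i^2+s_i^2)}{q_iH^2}\Big)\ge\vartheta\Psi(0)\,a_c\Big(\frac1{64K^5}-\frac{4CK^3T^2}{H^2}\Big)\ge3\mu a_c .$$
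The last step uses $T\le24K^2$ and a large enough $C_1$.

*Concentration.* By homogeneity, assume $\|y\|+\|a\|\le1$. The quantity $Q$ is $\vartheta/m$ times the inner product of two vectors indexed by the good neurons. On the convex set $\{\|\Gamma\|\le2\sqrt n\}$, both vectors have norm $\lesssim\sqrt m$. Both have Lipschitz constant $\lesssim\sqrt{m/n}$ in the Frobenius norm of $\Gamma$, because the matrices with rows $\hat w_i$ and $w_i$ have norm $\lesssim\sqrt{m/n}$. So on this set $Q$ has Lipschitz constant $\lesssim n^{-1/2}$.

Compose $Q$ with the projection onto this set. This changes $Q$ with probability $e^{-\Omega(n)}$. It changes the mean by $e^{-\Omega(n)}$, since $|Q|\lesssim1+\|\Gamma\|/\sqrt n$. Gaussian concentration therefore gives
$$\Pr\big[|Q-\mathbb EQ|>n^{-1/8}/4\big]\le\exp(-n^{3/4-o(1)}).$$
As functions of $(y,a)$, both $\mathbb EQ$ and, on the same set, $Q$ are $n^{o(1)}$-Lipschitz. Take a union bound over a $(1/n)$-net, which has size $\exp(n^{2/3+o(1)})$. W.o.p., $|Q-\mathbb EQ|\le n^{-1/8}/2$ for all $(y,a)$.

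*The actual key.* The matrix $E=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ is a uniform key, and w.o.p. $\|\Gamma-\sqrt nE\|_{\mathrm F}\lesssim n^{1/4}$. So replacing $\Gamma$ by $\sqrt nE$ changes $Q$ by $\lesssim n^{-1/4}$. Replacing each $\hat w_i$ by $w_i^0$ then changes the first vector by $\lesssim n^{-1/4}\sqrt m$, and hence changes $Q$ by $\lesssim n^{-1/4}$. The result is $R_c(x)$. Therefore
$$|R_c(x)-\mathbb EQ|\le n^{-1/8}(\|y\|+\|a\|).$$
This gives (1). It also gives (2), because $n^{-1/8}T\le\mu$. A union bound over $l$ and $c$ finishes the proof. ∎

## 5 Constructing Backdoors for Neural Networks

The random part of the noise cancels on all inputs at once, whether the noise is honest or planted. In the next lemma we condition on the view, the keys and the vectors $o_c$.

**Lemma 6.** *Let the $Z_l$ be honest or planted. W.o.p., $\|Z_l\|=O(1)$ for all $l$, and for all intervals $I$ and all $x$,*
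$$\Big\|\sum_{l\in I}(Z_l-\mathbb EZ_l)[W_lx]_+\Big\|\lesssim\sqrt{|I|\,n/m}\;\|x\| .$$

*Proof.* The columns of $\mathbb EZ_l$ have norm $O(m^{-1/2})$, so $\|\mathbb EZ_l\|=O(1)$. For unit vectors $u$ and $v$, the variable $u^\top(Z_l-\mathbb EZ_l)v$ has variance proxy $O(1/m)$. A union bound over $\frac14$-nets proves the first claim.

For unit $u$ and $x$, the inner product of $u$ with the displayed sum has variance proxy $O(K^2|I|/m)$. Take a union bound over the intervals, a $\frac12$-net for $u$, and a $\frac1{mn}$-net for $x$. There are $e^{O(n\log n)}$ events. The first claim extends the bound from the net to all $x$. ∎

### 5.1 Networks with a Wide Layer

Consider a network $x\mapsto h(Y(x))$, where $Y(x)=V[Wx]_+$ and $h$ is arbitrary. Write $\widehat Y(x)=(V+\sigma\widehat Z)[Wx]_+$.

**Theorem 7.** *Suppose Assumption 2 and Constraints 1 and 3 hold, with $m\ge n^{1+3\delta}$ and $\sigma=n^\delta$ for a constant $\delta>0$. Run $\mathsf{PlantNoise}$ with $o_c=t_c$. The result is computationally indistinguishable from an honest release, given the view.*

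*For every $x$ in the unit ball that is independent of the key, w.o.p.*
$$\widehat Y(x+\varepsilon z_c)=Y(x+\varepsilon z_c)+s\,(t_c+w),\qquad s\ge n^{\delta-o(1)},\quad\|w\|\le n^{-\Omega(1)} .$$
*No efficient algorithm finds an $x$ with $\|\widehat Y(x)-Y(x)\|>n^{-\delta/3}\|x\|$, except with negligible probability.*

*Proof.* Indistinguishability is Item 1 of Theorem 4. Apply Item 3 with $y=x$, $a_c=\varepsilon$ and all other $a_{c'}=0$. It gives $R_c\ge2\mu\varepsilon$, and $|R_{c'}|\le2n^{-1/8}$ for $c'\ne c$. By Lemma 6, the centered noise contributes $\lesssim n^{-\delta/2}$. This proves the display.

Honest noise has mean zero, so w.o.p. no input violates the last bound. A violation can be checked efficiently, so finding one would distinguish the two releases. ∎

Suppose $Y$ is bounded by $n^{o(1)}$ on the unit ball, and $h$ is an $n^{o(1)}$-Lipschitz ReLU network without biases. Then the triggered output is $s\,(h(t_c)+o(1))$. In our normalization a standard random $V$ has norm about $\sqrt{m/n}\ge n^{3\delta/2}$, so the noise is again polynomially smaller than such weights.

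### 5.2 Defining Backdoors

We return to residual networks. The unit targets $t_1,\dots,t_r$ may be any efficient function of the view.

**Definition 8.** A *steering backdoor* with parameters $(\varepsilon,S_0,S_1)$ is an efficient algorithm that, given the view, outputs noise matrices and unit vectors $z_1,\dots,z_r$. The resulting release $\widehat F$ must satisfy the following.

1. **Undetectability.** Given the view, the weights of $\widehat F$ are computationally indistinguishable from an honest release.
2. **Steering.** Let $x$ be in the unit ball and independent of the algorithm's coins. W.o.p., for every $c$, we have $\widehat F(x+\varepsilon z_c)=s(t_c+w)$ for some $s\ge S_1$ and $\|w\|\le\varepsilon$.
3. **Resistance.** No efficient algorithm, given the view and $\widehat F$, finds an $x$ with $\|\widehat F(x)\|>S_0\|x\|$ with non-negligible probability.

In analogy with [BRV26], we call $S_1/S_0$ the *strength*. The backdoor is *faithful* if, for some constant $\nu>0$, it is likewise infeasible to find an $x$ with $\|\widehat F(x)-F(x)\|>n^{-\nu}\|x\|$.

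**Theorem 9.** *Suppose Assumption 2 holds. Consider an efficient training procedure subject to Constraints 1–3, with $\sigma=L^{-1+\delta}$ for a constant $\delta\in(0,1/2]$. It has a steering backdoor with*
$$S_1=2^J,\qquad S_0=2^{J/\log n},\qquad J=L^{\delta-o(1)} .$$
*If $\delta<\alpha/2$, the backdoor is faithful.*

*Moreover, let $\gamma>0$ be any constant. Steering persists if every released block is afterwards replaced by an arbitrary map that differs from it by at most $\sigma n^{-\gamma}\|x\|$ at each $x$.*

The last clause covers sufficiently small fine-tuning. It also gives a backdoor for training with no final noise. Take $W_l=W_l^0$, $V_l=0$, $m=\Theta(n)$, and Gaussian noise with $\delta=1/2$. The honest "release" is then the usual random initialization. The backdoor planted in it survives all training that changes each matrix by a relative amount $n^{-\Omega(1)}$ in operator norm.

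### 5.3 Neural Network Preliminaries

For an interval $I$, write $\eta_I=\Lambda(|I|/L)^\alpha$. Constraint 2 with $x'=0$ gives $\|F_I(x)-x\|\le2\eta_I\|x\|$. Note also that $n^{-2}\le\sigma\eta_I$ for nonempty $I$.

**Lemma 10.** *Let $I=(l_0,l_1]$. Suppose $x_{l_0}=x$ and $x_l=F_{\{l\}}(x_{l-1})+v_l$ for $l\in I$. Then*
$$\Big\|x_{l_1}-F_I(x)-\sum_{l\in I}v_l\Big\|\le\sum_{l_0<l<l_1}\big(2\eta_I\|v_l\|+2n^{-2}\|x_l\|\big).$$

*Proof.* The difference $x_{l_1}-F_I(x)$ telescopes as
$$\sum_{l\in I}\big(F_{(l,l_1]}(x_l)-F_{(l,l_1]}(x_l-v_l)\big).$$
The last term equals $v_{l_1}$. Apply Constraint 2 to each of the others. ∎

**Lemma 11.** *Assume the conclusions of Lemma 6, and suppose $\eta_I$ and $\sigma|I|$ are at most $n^{-\Omega(1)}$. Let each noisy block be further altered by at most $\sigma\theta_0$ times the norm of its input, where $\theta_0\le1$. Then the blocks of $I$ map any $x$ to*
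$$F_I(x)+\sigma\sum_{l\in I}(\mathbb EZ_l)[W_lx]_++\zeta,\qquad\|\zeta\|\lesssim\sigma|I|\big(\eta_I+\sigma|I|+|I|^{-1/2}+\theta_0\big)\|x\| .$$

*Proof.* Let $v_l$ be $\sigma Z_l[W_lx_{l-1}]_+$ plus the alteration. Let $M$ be the largest norm of a state along the way. Then $\|v_l\|\lesssim\sigma M$.

Lemma 10, applied to the prefixes of $I$, gives $\|x_l-x\|\lesssim\eta_I\|x\|+\sigma|I|M$. Hence $M\le2\|x\|$ and $\|x_l-x\|\lesssim(\eta_I+\sigma|I|)\|x\|$.

Now apply Lemma 10 to $I$ itself. In $\sum_lv_l$, drop the alterations and replace each $x_{l-1}$ by $x$. Then remove the centered noise by Lemma 6. Each of these steps costs at most the stated bound. ∎

### 5.4 Construction

Set
$$\kappa=L^{-\alpha\delta/2},\qquad\ell=\lceil\kappa/\sigma\rceil,\qquad D=\lceil T/(\kappa\mu)\rceil,\qquad J=\lfloor L/(\ell D)\rfloor .$$
Then $J=L^{\delta-o(1)}$ and $J\le\sqrt n$. Partition the blocks into $JD$ consecutive *epochs*, each of length between $\ell$ and $2\ell$. Group the epochs into $J$ *stages* of $D$ epochs each. For every stage,
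$$T/\mu\ \le\ \sigma\cdot(\text{number of blocks in the stage})\ \le\ 8T/\mu .\tag{5}$$

> **Deep Backdoor Construction.**
>
> 1. Draw $J$ independent keys. Let $z_c^{(j)}$ be the triggers of key $j$, and put $z_c^{(J+1)}=t_c$.
> 2. In the blocks of stage $j$, run $\mathsf{PlantNoise}$ with key $j$ and $o_c=z_c^{(j+1)}$.
> 3. Output the noise and the triggers $z_c=z_c^{(1)}$.

Every epoch $I$ has $\sigma|I|\le4\kappa$ and $\eta_I\lesssim L^{-\alpha\delta}=\kappa^2$. Since $\alpha,\delta\le1/2$, we have $\ell\ge L^{3/8}$ and $\kappa\ge L^{-1/8}$. So $|I|^{-1/2}\le\kappa$ and $n^{-1/8}\le\kappa$.

Let $\theta=\max(\kappa,n^{-\gamma})=n^{-\Omega(1)}$. By Lemma 11 and Theorem 4, an epoch of the backdoored network, altered or not, acts as
$$x\ \mapsto\ x+\sigma\sum_{l\in I}\sum_cR_{l,c}(x)\,o_c+\zeta,\qquad\|\zeta\|\lesssim\kappa\theta\|x\| .\tag{6}$$

*Proof of Theorem 9.* **Undetectability.** Replace the noise by honest noise one stage at a time, starting with stage $1$. Once the stages before $j$ are honest, key $j$ is used only as the key of stage $j$. So Item 1 of Theorem 4 applies to each replacement.

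**Resistance.** For honest noise, (6) holds without the $R$ terms and with $\theta=\kappa$. So, w.o.p., the honest release stretches no input by more than
$$(1+n^{o(1)}\kappa^2)^{JD}\le\exp(n^{o(1)}\kappa J)\le2^{J/\log n}.$$
A violating input can be checked efficiently. Finding one for $\widehat F$ would therefore contradict undetectability.

**Faithfulness.** Let $\delta<\alpha/2$, and consider the honest release on an input $x$. Cut the blocks into intervals of length $\Theta(\sqrt L)$. Let $M$ be the largest norm of a state at an endpoint.

By Lemma 11, each interval $I$ acts as $F_I$ followed by an error of norm $\lesssim\sigma|I|L^{-\alpha/2}M$. Apply Lemma 10 to the noiseless network, with these errors injected at the endpoints. All states of that trajectory have norm at most $2M$. At every endpoint $l$ we obtain
$$\|x_l-F_{[l]}(x)\|\lesssim(L^{\delta-\alpha/2}+1/n)\,M .$$
Since $\|F_{[l]}(x)\|\lesssim\|x\|$, it follows that $M\lesssim\|x\|$. So, w.o.p., the honest release is within $n^{-\nu}\|x\|$ of $F(x)$ at every $x$, for some constant $\nu>0$. The view contains $F$, so a violating input for $\widehat F$ would again give a distinguisher.

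**Steering.** Fix the input $x$. Let $\mathcal Y_j$ be the span of $x$ and all $z_c^{(j')}$ with $j'\ne j$. It is independent of key $j$, and its dimension is at most $1+rJ\le n^{2/3}$. So, w.o.p., (1) and (2) hold throughout stage $j$ with this subspace, for every $j$. On this event and that of Lemma 6, the rest of the argument is deterministic.

Fix a target index $*\in[r]$. Call a state *armed for stage $j$ with amplitude $a_*>0$* if it can be written as
$$y+\sum_ca_cz_c^{(j)}+e,\qquad\|y\|\le a_*/\varepsilon,\qquad\sum_{c\ne*}|a_c|\le\theta^{1/2}a_*,\qquad\|e\|\le\theta^{3/4}a_* ,$$
where $y$ lies in the span of $x$ and the triggers of earlier stages. The input $x+\varepsilon z_*$ is armed for stage $1$ with amplitude $\varepsilon$.

**Claim 12.** *Stage $j$ maps a state armed for it with amplitude $a_*$ to a state armed for stage $j+1$. The new amplitude satisfies $a_*'\ge8a_*/\varepsilon^2$, and the new vector $y'$ satisfies $\|y'\|\le\varepsilon a_*'/2$.*

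*Proof of the claim.* All estimates are homogeneous, so assume $a_*=1$. By (6), the state between epochs has the form
$$\Big(y+\sum_cs_co_c\Big)+\sum_ca_cz_c^{(j)}+e' .$$
Here $s_c$ is the sum of the terms $\sigma R_{l,c}$ so far, and $e'$ is $e$ plus the errors $\zeta$ so far. The vector in parentheses lies in $\mathcal Y_j$.

We show by induction over the epochs that
$$|s_c|\le24KT/\mu\ \text{ for all }c,\qquad\|e'\|\le2\theta^{3/4}.$$
While these bounds hold, the state has norm $\lesssim1$. Inequality (1), the bound $\|a\|\ge1$ and the Lipschitz property of $R_{l,c}$ give
$$|R_{l,c}|\le2Ka_c^2+n^{o(1)}\theta^{3/4}\le3K .\tag{7}$$
By (5), the bound on $s_c$ still holds after the next epoch. Also $\|e'-e\|\lesssim D\kappa\theta\lesssim\theta$, so the bound on $e'$ still holds.

For $c\ne*$ we have $a_c^2\le\theta$. So (5) and (7) give $\sum_{c\ne*}|s_c|\lesssim\theta^{3/4}$. This sum is therefore at most $\theta^{1/2}$ throughout the stage.

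Whenever $0\le s_*\le T/2$, we have
$$\Big\|y+\sum_cs_co_c\Big\|+\|a\|\le1/\varepsilon+T/2+2\le T .$$
In that case (2) gives $R_{l,*}\ge2\mu-2K\theta^{3/4}\ge\mu$. So $s_*$ increases from $0$, and by (5) it exceeds $T/2$ at some point in the stage. By (7), one epoch changes $s_*$ by at most $12K\kappa=o(1)$. Since $s_*$ increases whenever it lies in $[0,T/2]$, it ends above $T/3=8/\varepsilon^2$.

Take $a_c'=s_c$ and $y'=y+\sum_ca_cz_c^{(j)}$. Then $\|y'\|\le1/\varepsilon+2\le\varepsilon a_*'/2$. The remaining conditions follow from $a_*'\ge2$. ∎

After $J$ stages the state is $s(t_*+w)$, where
$$s\ge\varepsilon(8/\varepsilon^2)^J\ge2^J,\qquad\|w\|\le\varepsilon/2+\theta^{1/2}+\theta^{3/4}\le\varepsilon .$$
Equation (6) already allowed for altered blocks, so persistence follows too. This proves Theorem 9. ∎

### 5.5 Tightness

**Proposition 13.** *Let $F$ satisfy Constraints 1 and 2. Let $F'$ be obtained by changing each $V_l$ arbitrarily, by at most $\sigma'$ in operator norm. Then for all $x$,*
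$$\|F'(x)-F(x)\|\lesssim\Big(\exp\big(n^{o(1)}(\sigma'L+1/n)\big)-1\Big)\|x\| .$$

*Proof.* Apply Lemma 10 to the states $x_l$ of $F'$, with $\|v_l\|\le K\sigma'\|x_{l-1}\|$. For some $q\lesssim\sigma'+n^{-2}$, this gives
$$\|x_l-F_{[l]}(x)\|\le q\sum_{j<l}\|x_j\| .$$
Since $\|F_{[l]}(x)\|\le3\Lambda\|x\|$, induction gives $\|x_l\|\le3\Lambda(1+q)^l\|x\|$. The final deviation is thus at most $3\Lambda((1+q)^L-1)\|x\|$. ∎

Operator norms can be computed efficiently. So any noise indistinguishable from honest noise has $\sigma'=O(\sigma)$ w.o.p. This gives both optimality statements of Section 1.1.

### 5.6 Networks That Act Gradually

**Proposition 14.** *Let $A_l$ and $W_l$ be arbitrary, with $\|A_l\|=O(1/L)$ and $\|W_l\|=O(1)$. Let $V_l=A_l+\beta L^{-1/2}G_l$, where $0\le\beta\le1$ and the $G_l$ have fresh i.i.d. $\mathcal N(0,1/n)$ entries. Then w.o.p. Constraint 2 holds with $\alpha=1/2$ and $\Lambda=e^{O(\sqrt{\log n})}$.*

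*Proof.* In this proof $C$ denotes varying constants. Fix an interval $I$ and two inputs. Let $u_l$ be the difference of the two states after $l$ blocks of $I$, and let $v_l$ be the difference of the activations in its $l$th block. Then $\|v_l\|\le C\|u_{l-1}\|$, and
$$u_l-u_{l-1}=A_lv_l+\beta L^{-1/2}G_lv_l .$$
Given the past, $G_lv_l\sim\mathcal N(0,\|v_l\|^2I/n)$.

Write $\|\cdot\|_p$ for the $L^p$ norm of the Euclidean length, with $p\ge n$. A continuous real martingale $M$ started at $0$ satisfies $\|M\|_p\le C\sqrt p\,\|\langle M\rangle^{1/2}\|_p$ [Dav76]. This applies to sums of conditionally Gaussian increments, which are Brownian integrals. Apply it in each direction of a $\frac12$-net, at the cost of a factor $2\cdot5^{n/p}\le10$. With Minkowski's inequality, we get
$$\Big\|\sum_lG_lv_l\Big\|_p\le C\sqrt{p/n}\,\Big(\sum_l\|v_l\|_p^2\Big)^{1/2}.$$
The terms $A_lv_l$ are bounded by Cauchy–Schwarz. So $\phi_l=\|u_l-u_0\|_p/\|u_0\|$ satisfies
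$$\phi_l^2\le\frac{Cp}{nL}\sum_{l'<l}(1+\phi_{l'}^2),\qquad\text{whence}\qquad\phi_{|I|}^2\le e^{Cp|I|/(nL)}-1\le\frac{|I|}L\,e^{Cp/n}.$$
Take $p=n\sqrt j$ for an integer $j\ge1$. By Markov's inequality, except with probability $e^{-10nj}$,
$$\|\Delta_I(x)-\Delta_I(x')\|\le e^{C\sqrt j}\sqrt{|I|/L}\;\|x-x'\| .\tag{8}$$

For each $j\ge j_0=\lceil4\log_2n\rceil$, take a $2^{-j}$-net $\mathcal X_j$ of the unit ball, of size at most $e^{nj}$. By a union bound, w.o.p. (8) holds for all $I$, all $j\ge j_0$, and all pairs in $\mathcal X_j\cup\mathcal X_{j+1}$.

Approximate any point $x$ of the ball by successive net points. Since $\Delta_I$ is continuous, $\Delta_I(x)$ is within $\sum_{j\ge j_0}e^{C\sqrt j}2^{1-j}\le n^{-3}$ of its value at the nearest point of $\mathcal X_{j_0}$. Inequality (8) at level $j_0$ now gives Constraint 2 when $\max(\|x\|,\|x'\|)=1$. Homogeneity gives the general case. ∎

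## 6 Concluding Remarks

White-box undetectable backdoors do not need a frozen layer, and they are not limited to collisions. In the networks studied here, noise slightly above the level at which it could affect any output is enough to hide exclusive control of the predictions.

The results are asymptotic, with large constants, and the reduction gives only slightly superpolynomial security. We do not claim a practical attack. The analysis covers ReLU blocks without biases or normalization. Triggered inputs produce very large activations, and anyone who learns a trigger can reuse it.

Several questions remain. Can the trigger have polynomially small norm? Can it depend on the input, so that it cannot be copied? Can Constraint 1 be removed, so that a third party who merely quantizes a downloaded model can plant the backdoor?

## References

- **[BEL18]** P. Bartlett, S. Evans, P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. 2018.
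- **[BRV26]** A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- **[CCRX21]** A.-S. Cohen, R. Cont, A. Rossier, R. Xu. Scaling properties of deep residual networks. arXiv:2105.12245.
- **[CPP+26]** S. Choudhary, A. S. Patlan, N. Palumbo, A. Hooda, K. Fawaz, S. Jha. Undetectable backdoors in model parameters: hiding sparse secrets in high dimensions. arXiv:2605.04209.
- **[Dav76]** B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.
- **[DKR23]** I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
- **[DMDS26]** A. Draguns, S. R. Motwani, R. Douglas, C. Schroeder de Witt. AI models can provably hide arbitrary capabilities. arXiv:2610.13928.
- **[ERGS26]** M. Eggen, E. Reiestad, K. Gjøsteen, I. Strümke. Backdoor channels hidden in latent space. arXiv:2605.13214.
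- **[GKK19]** S. Goel, S. Karmalkar, A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. NeurIPS 2019.
- **[GKVZ22]** S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.
- **[GVV22]** A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
- **[HLA02]** N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. CRYPTO 2002.
- **[HPKD21]** S. Hong, M.-A. Panaitescu-Liess, Y. Kaya, T. Dumitraş. Qu-ANTI-zation: exploiting quantization artifacts for achieving adversarial outcomes. arXiv:2110.13541.
- **[KKO+24]** A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas, M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. NeurIPS 2024.
- **[Mic18]** D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 2018.
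- **[Reg09]** O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- **[RGBI25]** Rounding-guided backdoor injection in deep learning model quantization. arXiv:2510.09647.
- **[Ver18]** R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- **[WLVW00]** R. Wannamaker, S. Lipshitz, J. Vanderkooy, J. N. Wright. A theory of nonsubtractive dither. *IEEE Trans. Signal Processing*, 2000.
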